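# Optimal extended formulations for all-different systems with the inclusion property

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans showed that the permutahedron has an extended formulation with $O(n\log n)$ inequalities, which is optimal because it has $n!$ vertices. We prove that the same counting bound is tight for every feasible all-different system that has a common finite domain and the inclusion property. Up to universal constant factors, the extension complexity of the convex hull of its solutions equals the logarithm of the number of vertices. In particular, $O(n\log n)$ inequalities suffice for $n$ variables, whereas formulating the constraints one at a time can take order $n^2\log n$. The result extends to the colorings of any $P_4$-free graph when the number of values is at least twice the clique number. The main tool is a comparator network that reports prescribed numbers of largest and smallest keys from all the sets of a laminar family. Up to a constant factor, it costs no more than sorting the input once and each answer once.

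*Keywords:* all-different constraint, extension complexity, permutahedron, comparator network, cograph

*MSC:* 90C10, 90C27, 68P10

## 1. Introduction

Let $D\subseteq\mathbb R$ be finite, and let $N_1,\dots,N_m$ be sets whose union is $[n]=\{1,\dots,n\}$. The corresponding *all-different system* is

$$x\in D^n,\qquad x_j\ne x_{j'}\quad\text{for all distinct } j,j'\in N_i,\ i\in[m]. \tag{1}$$

We denote the convex hull of its solutions by $P$, and we put $d=|D|$ and $\omega=\max_i|N_i|$. The system has the *inclusion property* if $[n]$ can be split into a nonempty set $T$ and a set $U$ such that:

- the sets $T_i=N_i\cap T$ satisfy $T=T_1\supseteq\dots\supseteq T_m$;
- the sets $U_i=N_i\cap U$ are pairwise disjoint.

Such a system is feasible exactly when $d\ge\omega$. We write $t=|T|$, $t_i=|T_i|$ and $u_i=|U_i|$.

For a single constraint, Williams and Yan [11] gave a linear description of $P$, of exponential size, as well as extended formulations of polynomial size. Magos, Mourtos and Appa [8] introduced the inclusion property and proved that it makes $P$ the intersection of the hulls of the individual constraints. Di Summa [3] gave a short proof of this fact, together with total dual integrality, by means of a greedy algorithm.

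An *extended formulation* of $P$ is a linear system whose feasible set projects onto $P$. Its *size* is its number of inequalities, and the *extension complexity* $\operatorname{xc}(P)$ is the smallest possible size. Let $\nu(P)$ be the number of vertices of $P$. A system of size $g$ has at most $2^g$ nonempty faces, and distinct vertices of $P$ have distinct faces as preimages. Hence

$$\operatorname{xc}(P)\ge\log\nu(P), \tag{2}$$

where logarithms are to base 2. This observation is due to Goemans [4]. He used the sorting networks of Ajtai, Komlós and Szemerédi [1] to show that (2) is tight, up to a constant factor, for the permutahedron, which is the case $m=1$, $D=[n]$. Kaibel and Pashkovich [5] extended his construction to finite reflection groups and Huffman polytopes.

Put $\lambda(k)=k\log(k+1)$. Combining [8] with one copy of Goemans' formulation per constraint gives size $O(\sum_i\lambda(|N_i|))$. This is the best bound we know of for systems with the inclusion property, and it can be of order $n^2\log n$. On the other hand, the algorithm of [3] does nothing but sort and add. This suggests asking whether the constraints can share a single network, and how much their overlaps really cost.

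We show that the overlaps cost only a constant factor. Every feasible system with the inclusion property satisfies $\operatorname{xc}(P)=\Theta(\log\nu(P))$, and for $d>\omega$ this reads

$$\operatorname{xc}(P)=\Theta\Big(\lambda(t)+\sum_{i\in[m]}\lambda(u_i)\Big). \tag{3}$$

The same expression would hold for independent constraints on the disjoint sets $T,U_1,\dots,U_m$. All constants hidden in our asymptotic notation are universal. They are large, because we rely on [1].

The difficulty is that the greedy algorithm inspects the extreme elements of a growing list, and the numbers of elements inspected may vary over all scales. Comparator networks need order $p\log p$ comparators to merge two sorted lists of length $p$, or to select the larger half of $2p$ keys [6, Section 5.3.4]. Maintaining sorted lists at every scale therefore loses a logarithmic factor. A similar loss occurs in the oblivious priority queue of Toft [10]. Thießen and Vahrenhold [9] remove it by using linear-time oblivious selection, which is not available in comparator networks. We instead keep the lists only approximately sorted, and arrange them in columns so that their extremes can still be found exactly. The use of sorted columns to confine disorder to a short window comes from Leighton's columnsort [7].

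The network is built in Section 2. In Section 3 we turn it into an extended formulation and prove the matching lower bound. Section 4 treats $P_4$-free graphs with $d\ge2\omega$, and graphs with no induced $P_4$ or $C_4$ with $d>\omega$.

## 2. The comparator network

Consider a finite set of *wires*, each holding a real *key*. Input keys are assumed distinct. A *comparator* acts on an ordered pair of wires, and puts the larger of their keys on the first wire and the smaller on the second. A list of wires is *sorted*, at a given point of a sequence of comparators, if its keys are in decreasing order at that point for every input. By [1], any $q$ wires can be sorted with $O(\lambda(q))$ comparators.

The *$k$-extremes* of a set of $q$ keys are the $\min\{2k,q\}$ keys that are among its $k$ largest or its $k$ smallest. Discarding keys that are not $k$-extremes does not change the $k$-extremes.

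A *demand tree* is a rooted tree in which every node has at most two children, every wire is attached to exactly one node, and every node $v$ has an integer *demand* $k_v\ge0$. Let $A_v$ be the set of wires attached to $v$ or to a descendant of $v$.

A *network* for the tree assigns to each node $v$ a sequence $C_v$ of comparators on $A_v$ and a list $R_v$ of wires of $A_v$. The sequences are executed with children before parents. We require that, right after $C_v$, the list $R_v$ is sorted and holds the $k_v$-extremes of the keys on $A_v$. The *size* of the network is its number of comparators.

**Theorem 1.** *Every demand tree with $p$ wires has a network of size $O\big(\lambda(p)+\sum_v\lambda(k_v)\big)$.*

We first prove a weaker bound, in which every unit of demand pays the full logarithmic price, and then improve it by a second recursion. Both steps use a standard way of cutting a tree.

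**Lemma 2.** *Let the nodes of a rooted tree have nonnegative weights with sum $W$, let $\theta>0$, and let $M_0$ be a set of nodes. There is a set $M\supseteq M_0$ that contains the root, has at most $2(|M_0|+W/\theta+1)$ nodes, and has the following property. Every component $X$ left by deleting $M$ has weight at most $\theta$, and at most one node of $M$ has its parent in $X$.*

*Proof.* As long as possible, choose a lowest node whose remaining subtree has weight greater than $\theta$, mark it, and discard that subtree. This marks at most $W/\theta$ nodes and leaves components of weight at most $\theta$. Mark also the root and $M_0$. Then close the marked set under lowest common ancestors, which at most doubles it. If two marked nodes had their parents in the same component, their lowest common ancestor would lie in that component, which is impossible. ∎

We call the nodes of $M$ *marked* and the components *pieces*. The marked node whose parent lies in a piece, if there is one, is the *hole* of that piece.

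A list of wires has *disorder* at most $\Delta$ if, for every input and every $\xi\in\mathbb R$, it splits into three consecutive parts as follows: all keys in the first part exceed $\xi$, no key in the last part does, and the middle part has at most $\Delta$ wires. A sorted list has disorder 0.

An *$r$-table* is a set of wires partitioned into $r$ possibly empty *columns*, each of which is partitioned into sorted lists called *runs*. It has *spread* at most $e$ if, for every input and every $\xi$, the numbers of keys exceeding $\xi$ in any two columns differ by at most $e$. Taking $\xi$ below all keys shows that the column sizes then differ by at most $e$ as well. We use four operations.

*Unite.* Two $r$-tables on disjoint sets of wires are united column by column. This needs no comparators, and the bounds on the spreads add.

*Deal.* Distribute a list of disorder at most $\Delta$ cyclically into $r$ columns, and sort each column to make it one run. If the list is sorted, no comparators are needed. The resulting table has spread at most $\Delta/r+2$. Indeed, if the first part of the list has $b$ wires, then every column has between $\lfloor b/r\rfloor$ and $\lceil(b+\Delta)/r\rceil$ keys exceeding $\xi$.

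*Read.* Sort each column of a table of spread at most $e$, and list the wires row by row. The list has disorder at most $er$. Indeed, if $b$ is the least number of keys exceeding $\xi$ in a column, then all keys in the first $b$ rows exceed $\xi$, and no key beyond row $b+e$ does.

*Extract $k$.* Given a table of spread at most $e$, put $h=\lceil k/r+2e\rceil$. In each column, collect the first $h$ and the last $h$ wires of every run, and sort the collected wires. Remove from the table those that now hold the $h$-extremes of the column, and let the other collected wires form a new run. Finally, sort all the removed wires into one list $Z$. We need two facts about this operation.

First, $Z$ contains the $k$-extremes of the table. Some column has at most $k/r$ of the $k$ largest keys, so every column has at most $k/r+e$ of them. The numbers of keys not exceeding a threshold differ between columns by at most $2e$, so every column has at most $k/r+2e$ of the $k$ smallest keys.

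Second, the remaining table still has spread at most $e$, whatever the value of $h$. A column with $H$ keys, of which $b$ exceed $\xi$, retains

$$\max\{0,\ \min\{b,H-h\}-h\}$$

keys exceeding $\xi$. This number changes by at most $e$ when $b$ and $H$ each change by at most $e$.

**Lemma 3.** *Define the weight of a node $v$ of a demand tree as $20k_v$ plus the number of wires attached to $v$. If the total weight is $W_0$, the tree has a network of size $O(\lambda(W_0))$.*

*Proof.* Assume $W_0\ge1$, and fix

$$L=\max\{16,\,1+\log W_0\},\qquad B=\lceil\sqrt L\,\rceil.$$

We describe a recursive procedure that takes a demand tree of weight $W\le W_0$. It returns a network for the tree, a *closing sequence* of comparators to be executed afterwards, and an *output list* of all the wires, which will have small disorder after the closing sequence. If $W=0$, there is nothing to do.

*The procedure.* Let $M_0$ consist of $B$ nodes of largest demand, or of all nodes if there are fewer. Let $K$ be the largest demand outside $M_0$, with $K=0$ if there is no such node. Apply Lemma 2 with $\theta=W/B$, and let $\mu$ be the weight of $M$. Then

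$$|M|\le5B,\qquad 20BK\le\mu\le W. \tag{4}$$

Put $r=\lceil W/B^6\rceil$. We will see that all $r$-tables of this call have spread at most $e$, where $e=0$ if $r=1$ and $e=80W/(rB^3)$ otherwise. Extractions use this value of $e$.

Process the marked nodes from the bottom up. After a marked node $v$ other than the root has been processed, $A_v$ is split into an $r$-table and a *buffer*, which is a sorted list holding the $K$-extremes of $A_v$. Node $v$ is processed as follows.

1. For each piece $X$ whose top node is a child of $v$, form a demand tree $X^*$ from $X$ by attaching the buffer of its hole, if any, to the parent of the hole. Call the procedure on $X^*$, and use the resulting network at the nodes of $X$. Execute its closing sequence and deal its output list.
2. Deal the buffer of each marked child of $v$. Sort and deal the wires attached to $v$.
3. Unite these tables with the tables of the marked children and of the holes from step 1. The result contains all of $A_v$. Extract $\max\{k_v,K\}$, and take $R_v$ and the buffer of $v$ as sublists of the resulting list $Z$.
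4. Deal the wires of $Z$ outside the buffer, and unite them with the table. At the root no buffer is kept, and all of $Z$ is dealt.

The comparators of these steps, except those of the networks used at the nodes of pieces, form $C_v$. The closing sequence reads the table of the root.

The networks used in step 1 are correct for the original tree. Indeed, all demands in $X$ are at most $K$, and the keys in the table of the hole are not $K$-extremes of any set containing all the keys of the hole.

*The recursion.* By (4), the weights of the trees $X^*$ satisfy

$$W(X^*)\le\frac WB+2K\le\frac{2W}{B},\qquad \sum_XW(X^*)\le W-\mu+10BK\le W-\frac\mu2. \tag{5}$$

Since $B\ge4$ and weights are integers, the number of recursion levels with positive weight is at most $L$, and it is also $O(L/\log B)$.

*The spread.* We claim that a call with $\ell$ such levels, including its own, has an output list of disorder at most $80\ell W/B^5$. If $r=1$, all spreads are 0 and the output list is sorted. Otherwise $r\le2W/B^6$. The call makes at most $4|M|\le20B$ deals, and the only dealt lists that may be unsorted are the output lists of the recursive calls. By induction and (5), $r$ times the spread of any table is at most

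$$\frac{80(\ell-1)W}{B^5}+40Br\le\frac{80\ell W}{B^5}.$$

Reading the last table proves the claim. Since $\ell\le L\le B^2$, it also justifies our value of $e$.

*The size.* A column has at most $W/r+e\le B^6+80B^3$ wires. Sorting within a column therefore costs $O(\log B)$ comparators per wire, while any other sort costs $O(L)$ per wire. Dealing the output lists and reading the last table cost $O(W\log B)$. Sorting the wires attached to marked nodes costs $O(\mu L)$.

Every column has $O(B)$ runs, because each deal or extraction creates at most one. The extraction at $v$ thus costs

$$O\big(hr(B\log B+L)\big)=O(hrL).$$

Both for $r=1$ and for $r\ge2$ we have $hr\le k_v+K+O(W/B^3)$. By (4), all extractions together cost $O((\mu+W/B^2)L)=O(\mu L+W)$.

Apart from its recursive calls, a call therefore uses $O(W\log B+\mu L)$ comparators. By (5), the values of $W$ on one recursion level sum to at most $W_0$, and the values of $\mu$ over all calls sum to at most $2W_0$. The total is $O(W_0L)=O(\lambda(W_0))$. ∎

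*Proof of Theorem 1.* We prove the bound $\alpha\lambda(p)+\beta\sum_v\lambda(k_v)$ by induction on $p$, for constants $\alpha,\beta$ chosen below. Delete the nodes with $A_v=\varnothing$. Merge a node with its child whenever they have the same set $A_v$, keeping the larger demand. We may thus assume that $p\ge1$ and that there are fewer than $2p$ nodes. We may also assume $k_v\le p$ for all $v$.

Put $s=\lceil p^{1/20}\rceil$, and fix $p_0$ such that $(3s+1)^{18}\le p$ whenever $p>p_0$. For $p\le p_0$, sorting $A_v$ at every node satisfies the bound if $\alpha$ is large enough.

Let $p>p_0$, and define

$$M_0=\{v:k_v>s\},\qquad \Sigma=\sum_{v\in M_0}k_v,\qquad \Lambda=\sum_{v\in M_0}\lambda(k_v).$$

Note that $\Sigma\log p\le20\Lambda$. Apply Lemma 2 with $\theta=s$, the weight of a node now being its number of attached wires. Then $s|M|\le4p+2\Sigma$.

Process the marked nodes from the bottom up, giving each marked node $v$ a sorted buffer that holds the $s$-extremes of $A_v$. For a piece $X$, form $X^*$ as in Lemma 3. It has at most $3s<p$ wires, and its demands are at most $s$, so the network given by induction serves the nodes of $X$.

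At a marked node $v$, sort together the wires attached to $v$, the buffers of its marked children, and the wires of the trees $X^*$ immediately below $v$. Keep the $s$-extremes as the buffer, and say that the other wires are *released at $v$*. These sorts involve at most $p+6s|M|$ wires in total.

Now form a second demand tree on $M$, in which the parent of a node is its nearest marked proper ancestor. Every node has at most two children, because a piece has at most one hole. Attach to $v$ the wires released at $v$, and give it demand $\max\{k_v-s,0\}$. This tree has weight at most $p+20\Sigma=O(p^2)$, so Lemma 3 provides a network of size $O((p+\Sigma)\log p)$. Execute its sequence for $v$ after the sort at $v$. It touches only released wires, so it does not interfere with the preceding construction.

In the second tree, the wires attached to $v$ and its descendants are exactly the wires of $A_v$ outside the buffer. If $k_v\le s$, or if there are no such wires, take $R_v$ as a sublist of the buffer. Otherwise, obtain $R_v$ by inserting the list of the second network between the two halves of the buffer.

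The comparators outside the pieces number at most $c_1(\lambda(p)+\Lambda)$, where $c_1$ does not depend on $\alpha$ or $\beta$. The trees $X^*$ have at most $p+2s|M|\le9p+4\Sigma$ wires in total. Their networks therefore have total size at most

$$\alpha(9p+4\Sigma)\log(3s+1)+\beta\sum_{v\notin M}\lambda(k_v)\ \le\ \frac\alpha2\lambda(p)+8\alpha\Lambda+\beta\sum_{v\notin M}\lambda(k_v).$$

Here we used the choice of $p_0$, and the inequality $3s+1\le(k_v+1)^2$ for $v\in M_0$. Taking $\alpha\ge2c_1$ and $\beta=8\alpha+c_1$ completes the induction. ∎

## 3. The extended formulation and its optimality

It is convenient to work with a graph $G$ on the variables, in which two variables are adjacent if they must differ. Colorings are always proper, and $P(G,D)$ denotes the convex hull of the colorings of $G$ with values in $D$. We write $\omega(G)$ for the clique number.

A graph is *$P_4$-free* if it has no induced path on four vertices. In such a graph, every maximal stable set meets every maximal clique [2]. This has the following known consequence.

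(F) *Suppose that, in a coloring of a $P_4$-free graph $G$ with values in $D$, every variable has neighbors of all the larger values of $D$. Then only the $\omega(G)$ largest values are used.*

Indeed, the class of the largest value is a maximal stable set. Deleting it lowers the clique number, and the argument can be repeated. The same statement holds with the order of $D$ reversed.

**Lemma 4.** *Let $G$ be $P_4$-free and $|D|\ge\omega(G)$. Every vertex of $P(G,D)$ uses only $\omega(G)$-extremes of $D$. Hence replacing $D$ by its $\omega(G)$-extremes does not change $P(G,D)$.*

*Proof.* Assume $|D|>2\omega(G)$. A vertex $x$ is the unique maximizer of some objective $c$ with no zero entry. Maximize $c$ separately over the colorings of the two subgraphs induced by the variables of positive and of negative cost. By (F), the first optimum uses only the $\omega(G)$ largest values, and the second only the $\omega(G)$ smallest. Together they form a coloring of $G$. This coloring is optimal, so it equals $x$. ∎

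Following Goemans [4], we *relax* a sequence of comparators as follows. Each wire has a current real variable. A comparator replaces the variables $y,y'$ of its wires by new variables $z,z'$, subject to

$$z+z'=y+y',\qquad z\ge y,\qquad z\ge y'. \tag{6}$$

The true outputs of the comparator satisfy (6). Moreover, (6) implies that for all reals $\gamma,\gamma'$,

$$\gamma y+\gamma'y'\le\max\{\gamma,\gamma'\}\,z+\min\{\gamma,\gamma'\}\,z'. \tag{7}$$

To nest formulations, we treat the values of the domain as variables too. A *$q$-template* for $G$ is a linear system in $x$, in $a=(a_1,\dots,a_q)$, and in auxiliary variables, with two properties:

(a) If $a_1>\dots>a_q$ and $x\in P(G,\{a_1,\dots,a_q\})$, then $(x,a)$ extends to a feasible point.

(b) For every objective $c$, there is a coloring $\phi$ of $G$ with values in $[q]$ such that every feasible point satisfies $cx\le\sum_jc_ja_{\phi(j)}$.

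If $|D|=q$, fixing $a$ to the decreasing list of the elements of $D$ turns a $q$-template into an extended formulation of $P(G,D)$. The projection contains $P(G,D)$ by (a), and is contained in it by (b).

We say that a demand tree with $q\ge\omega(G)$ wires *represents* $G$ if the variables of $G$ are partitioned into a set $T$ and possibly empty sets $U_v$, one for each node, such that the following hold.

(i) Every $j\in T$ is a wire, and $k_v=\omega(G[U_v])$. The wires outside $T$ are called *spare*.

(ii) No variable of $U_v$ is adjacent to a variable of $T\cap A_v$, or to a variable of $U_{v'}$ for a proper descendant $v'$ of $v$.

(iii) For every set $D$ of $q$ reals and every vertex $x$ of $P(G,D)$, the elements of $D$ can be placed bijectively on the wires so that each wire $j\in T$ receives $x_j$ and, for each $v$, all values of $x$ on $U_v$ are placed in $A_v$.

**Lemma 5.** *Let a demand tree with $q$ wires represent a $P_4$-free graph $G$. Suppose that a $\min\{2k_v,|A_v|\}$-template for $G[U_v]$ is given for each nonempty $U_v$. Then $G$ has a $q$-template whose size is the total size of the given templates plus $O\big(\lambda(q)+\sum_v\lambda(k_v)\big)$.*

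*Proof.* Take the network of Theorem 1, follow it by a sorting network on all wires, and relax the whole sequence. The initial variable of a wire $j\in T$ is $x_j$, and the initial variables of the spare wires are free. The final variables, in the order of the sorted list, are $a_1,\dots,a_q$. For each nonempty $U_v$, add the given template, identifying its value vector with the variables of $R_v$ right after $C_v$. The size is as stated.

By convexity, it suffices to check (a) when $x$ is a vertex. Place the values as in (iii) and run the comparators. This gives a solution of all the constraints (6) that ends in $a$. Let $D_v$ be the set of values placed on $A_v$. The restriction of $x$ to $U_v$ lies in $P(G[U_v],D_v)$. By Lemma 4, this polytope is unchanged when $D_v$ is replaced by its $k_v$-extremes, which are the keys on $R_v$ right after $C_v$. Hence the template for $U_v$ can be satisfied too.

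For (b) we use the clusters and pseudo-costs of [3]. Each wire $w$ carries a *cluster* of variables, and its *pseudo-cost* $\gamma_w$ is the sum of their costs. Initially, wire $j\in T$ carries $\{j\}$ and the spare wires carry empty clusters. Go through the network, applying two rules.

- At a comparator, put the cluster of larger pseudo-cost on the first wire and the other cluster on the second, breaking ties arbitrarily.
- Right after $C_v$, take the coloring $\phi_v$ that the template for $U_v$ associates with the costs on $U_v$. Add each $j\in U_v$ to the cluster on the $\phi_v(j)$th wire of $R_v$.

Let $J$ be the current union of the clusters, and let $y_w$ be the current variable of wire $w$. At every stage, all feasible points satisfy

$$\sum_{j\in J}c_jx_j\le\sum_w\gamma_wy_w. \tag{8}$$

This is an identity at the start. The first rule preserves it by (7), and the second by property (b) of the template for $U_v$.

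Just before $U_v$ is added, the clusters on $A_v$ contain only variables of $T\cap A_v$ and of sets $U_{v'}$ with $v'$ a proper descendant of $v$. By (ii), every cluster therefore remains a stable set. The final clusters define a coloring $\phi$, and (8) becomes the inequality in (b). ∎

Applied to a tree with one node and $U_v=\varnothing$, the lemma gives a $q$-template of size $O(\lambda(q))$ for any clique with at most $q$ variables. This is Goemans' formulation.

**Theorem 6.** *If system (1) has the inclusion property and $d\ge\omega$, then*

$$\operatorname{xc}(P)=\Theta(\log\nu(P)),\qquad \operatorname{xc}(P)=O(n\log(n+1)).$$

*If $d>\omega$, then (3) holds.*

*Proof.* Let $G$ be the graph of the system. For any two adjacent variables, the sets of constraints containing them are nested. Hence $G$ is $P_4$-free and every clique lies in some $N_i$, so $\omega(G)=\omega$. If $d=1$, then $P$ is a point and there is nothing to prove. Let $d\ge2$. By Lemma 4 we may assume $d\le2\omega$, and this reduction preserves the condition $d>\omega$.

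Call an index $i$ *forced* if $u_i=1$ and $t_i=d-1$. There are no forced indices when $d>\omega$. All forced indices have the same set $T_i$, so the variables in their sets $U_i$ coincide in every solution. Deleting all but one of these variables changes $P$ only by an affine isomorphism. We may therefore assume that at most one index is forced.

Put $\Phi=\lambda(t)+\sum_i\lambda(u_i)$, and note that $\Phi\le\lambda(n)$. By (2), it suffices to prove that $\operatorname{xc}(P)=O(\Phi)$ and $\log\nu(P)=\Omega(\Phi)$.

*Upper bound.* Take the path with nodes $1,\dots,m+1$, rooted at $m+1$. Attach $d-t$ spare wires to node 1, the wires $T_{i-1}\setminus T_i$ to node $i$ for $2\le i\le m$, and the wires $T_m$ to the root. Give node $i\le m$ the set $U_i$ and demand $u_i$. The root gets the empty set and demand 0. For $i\le m$, the set $A_i$ consists of all wires outside $T_i$, so (i) and (ii) hold.

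For (iii), place $x_j$ on wire $j$ for $j\in T$, and place the remaining values on the spare wires. The values on $U_i$ differ from those on $T_i$, so they are placed in $A_i$.

Each $U_i$ is a clique and $u_i\le|A_i|$, so it has the required template of size $O(\lambda(u_i))$. Lemma 5 gives a formulation of size $O(\lambda(d)+\sum_i\lambda(u_i))$. This is $O(\Phi)$ because $d\le2(t+\max_iu_i)$.

*Lower bound.* The hull of one constraint with $k\ge1$ variables and at least $\max\{k,2\}$ values has at least $\max\{2,k!\}$ vertices. The logarithm of this number is $\Omega(\lambda(k))$.

The projection of $P$ onto the variables in $T$ is such a hull, with $k=t$. The preimage of each of its vertices is a face of $P$. That face is the Cartesian product of the hulls of single constraints on the sets $U_i$, with $d-t_i$ values each. Multiplying the numbers of vertices gives

$$\log\nu(P)=\Omega\Big(\lambda(t)+\sum_{i\text{ not forced}}\lambda(u_i)\Big).$$

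A forced index contributes only $\lambda(1)\le\lambda(t)$ to $\Phi$, so the right-hand side is $\Omega(\Phi)$. ∎

### 3.1. A remark

Part of the dual integrality proved in [3] carries over to the small formulation. Inequality (7) is the sum of $\min\{\gamma,\gamma'\}$ times the equation in (6) and $|\gamma-\gamma'|$ times one of the two inequalities. If $c$ is an integer vector, all pseudo-costs are integers. The proof of Lemma 5 then derives the bound $cx\le\sum_jc_ja_{\phi(j)}$ with integer multipliers, and the coloring $\phi$ attains this bound. Thus every integer objective in the original variables has an integer optimal dual solution in our formulation. We make no such claim for objectives that involve the auxiliary variables.

## 4. An extension

Section 3 used Theorem 1 only for paths. Branching demand trees allow us to treat arbitrary $P_4$-free graphs, also called *cographs*. Their maximal cliques, which play the role of the constraints, may be exponentially many.

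Every $P_4$-free graph with at least two vertices is the disjoint union or the join of two smaller ones [2]. Fix a binary tree that records such a decomposition of $G$. Its leaves are the variables, and two variables are adjacent exactly when their lowest common ancestor is a join node. Let $G_v$ be the subgraph below node $v$.

At each union node, call the child with the smaller clique number *light*, breaking ties arbitrarily. Cutting the edges to the light children splits the tree into *parts*. The variables in each part form a maximum clique of the subgraph below its top node. We obtain a partition of the variables into cliques $Q_1,\dots,Q_g$, numbered so that each part precedes the parts below it. Put

$$\Phi(G)=\sum_{l=1}^g\lambda(|Q_l|).$$

**Theorem 7.** *Let $G$ be a $P_4$-free graph on $n\ge1$ variables with clique number $\omega$, and let $d=|D|$. Assume that either*

1. *$d\ge2\omega$, or*
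2. *$d>\omega$ and $G$ has no induced $C_4$.*

*Then both $\operatorname{xc}(P(G,D))$ and $\log\nu(P(G,D))$ are $\Theta(\Phi(G))$. In particular, $\operatorname{xc}(P(G,D))=O(n\log(n+1))$.*

*Proof. Upper bound.* We construct a $q$-template recursively in two cases: when $q=2\omega$, and when $G$ has no induced $C_4$ and $\omega\le q\le2\omega$. By Lemma 4 this suffices.

Use the top part of the decomposition tree as the demand tree. Let $T=Q_1$, and attach each wire of $T$ to its own leaf. For a union node $v$, let $U_v$ be the set of variables below its light child. For the other nodes let $U_v=\varnothing$. Define the demands by (i). Condition (ii) holds because the relevant lowest common ancestor is the union node $v$. It remains to attach the spare wires and check (iii).

*Case 1: $q=2\omega$.* Attach one spare wire to each leaf, so that $|A_v|=2\omega(G_v)$. Given a vertex $x$ of $P(G,D)$ with $|D|=q$, we assign sets $D_v$ to the nodes from the top down, starting with $D$ at the root. We maintain that $|D_v|=|A_v|$ and that $x$ restricts to a vertex of $P(G_v,D_v)$.

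At a union node this polytope is a Cartesian product, so $D_v$ can be passed to the child in the top part.

At a join node with children $v_1,v_2$, the restriction of $x$ to $G_{v_1}$ is a vertex of the hull of the colorings of $G_{v_1}$ that use values of $D_v$ not used by $x$ on $G_{v_2}$. Otherwise the restriction to $G_v$ would be a proper convex combination of colorings. By Lemma 4, $x$ uses at most $2\omega(G_{v_1})$ values on $G_{v_1}$, and likewise for $G_{v_2}$. The two sets of used values are disjoint, so they extend to a partition $D_v=D_{v_1}\cup D_{v_2}$ with the required sizes. Each restriction remains a vertex of the corresponding smaller polytope.

At a leaf $j$, place $x_j$ on wire $j$ and the other element of $D_j$ on the spare wire. The values placed on $A_v$ are then exactly $D_v$, which proves (iii).

*Case 2: $G$ has no induced $C_4$.* Two incomparable union nodes of the top part would have a join node as their lowest common ancestor, and would give an induced $C_4$. Hence the union nodes of the top part form a chain. Attach all $q-\omega$ spare wires to the lowest of them, or to the root if there is none. Place $x_j$ on wire $j$ for $j\in T$, and place the other values on the spare wires. Every variable of $U_v$ is adjacent to all of $T\setminus A_v$, so (iii) holds.

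The number $\min\{2k_v,|A_v|\}$ equals $2k_v$ in Case 1, and lies between $k_v$ and $2k_v$ in Case 2. The templates required by Lemma 5 therefore exist by induction. Over the whole recursion, each clique $Q_l$ contributes $O(\lambda(|Q_l|))$ at most twice: once through a demand, and once through the number of wires of its own demand tree. The total size is $O(\Phi(G))$.

*Lower bound.* Color $Q_1,\dots,Q_g$ in this order. A value is *available* for a variable if no neighbor has received it yet. If $|Q_l|\ge2$, choose any order of $Q_l$ and give each variable in turn the largest available value. If $|Q_l|=1$, choose either the largest or the smallest available value.

We claim that the process never gets stuck, and that the two options for a singleton are distinct.

Suppose first that $d\ge2\omega$. Apply (F) to the variables that take the largest available value, and separately to those that take the smallest. By induction on the steps, the first group uses only the $\omega$ largest values and the second only the $\omega$ smallest. These two sets of values are disjoint, and the claim follows.

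Suppose next that $G$ has no induced $C_4$ and $d>\omega$. The claim is clear for $Q_1$. For $l\ge2$, let $v$ be the union node from which the part of $Q_l$ hangs. The previously colored neighbors of $Q_l$ lie outside $G_v$ and are adjacent to all of $G_v$. Since $G_v$ has two nonadjacent variables, these neighbors form a clique. There are at most $\omega-|Q_l|$ of them, so more than $|Q_l|$ values are available, as needed.

Every outcome of the process is a lexicographic optimum over all colorings, with each variable maximized or minimized as chosen. It is therefore a vertex of $P(G,D)$. When $Q_l$ is reached, no variable below the top node of its part has been colored, so all variables of $Q_l$ have the same available values. Different choices thus give different outcomes, and

$$\nu(P(G,D))\ge\prod_{l=1}^g\max\{2,|Q_l|!\}.$$

Hence $\log\nu(P(G,D))=\Omega(\Phi(G))$. Together with (2) and the inequality $\Phi(G)\le\lambda(n)$, this completes the proof. ∎

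Theorem 7 does not cover $P_4$-free graphs that contain an induced $C_4$ when $d<2\omega$. We do not know whether (2) remains tight up to a constant factor in that range.
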